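\documentclass[preprint,a4paper,nopreprintline]{elsarticle}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=24mm]{geometry}
\usepackage[hidelinks]{hyperref}
\biboptions{numbers,sort&compress}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\numberwithin{equation}{section}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}
\begin{frontmatter}
\title{The minimal null control time for large data in a parabolic--elliptic
chemotaxis system with a drift opposing the control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the system $w_t=w_{xx}+f(u)w_x$, $u_{xx}-u=w$ on an interval, with
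one Neumann control at the left endpoint. Bapu proved that data of size
$\exp(-c(1+T+1/T))$ can be driven to zero in time $T$. We determine how far
this can be improved for large $T$ when $f$ is locally Lipschitz and
nonnegative outside a bounded interval. For each such $f$ and each $A>0$, data
of size $A\log T$ are null controllable once $T$ is large. No bound $H(T)$ with
$H(T)/\log T\to\infty$ is admissible for all these $f$. If
$f(s)\sim a|s|^p$ as $|s|\to\infty$, with $a>0$ and $p\geq1$, the minimal time
for data of size $R$ is $\exp((C+o(1))R^{p/(p+1)})$, and we express $C$ through
a Schr\"odinger ground state energy. A similar formula holds for rapidly
growing drifts such as $\cosh s$. The control repeatedly moves a zero of $u$
across the interval. The matching lower bound allows bounded controls of any
size, and its constant comes from the log-concavity of Wiener measure.
\end{abstract}
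\end{frontmatter}

\section{Introduction}

Fix $L>0$ and a locally Lipschitz function $f:\mathbb R\to\mathbb R$. This
paper concerns the control system
\begin{equation}\label{system}
\begin{cases}
w_t=w_{xx}+f(u)w_x,\qquad u_{xx}-u=w,&(t,x)\in Q:=(0,T)\times(0,L),\\
w_x(t,0)=g(t),\qquad w_x(t,L)=0,&t\in(0,T),\\
u_x(t,0)=u_x(t,L)=0,&t\in(0,T),\\
w(0,x)=w_0(x),&x\in(0,L).
\end{cases}
\end{equation}
Bapu \cite[Theorem 1.1]{Bapu} showed that a control $g\in L^\infty(0,T)$ with
$w(T)=0$ exists whenever
\begin{equation}\label{bapu}
\|w_0\|_{L^\infty(0,L)}\leq\exp\big(-c_1(1+T+1/T)\big),\qquad c_1=c_1(L,f).
\end{equation}
That paper also notes that no smallness is needed if $f$ is bounded. It leaves
open the case of large data with unbounded $f$, and the optimal dependence on
$T$ \cite[Sections 5.1 and 5.2]{Bapu}.

We treat large times, for $f$ nonnegative near infinity. A large state is then
transported towards $x=0$, and the control has to act upstream. A constant
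drift $M>0$ weakens the effect of the control by a factor of about $e^{-ML}$;
see Section~\ref{sec:comments}. For $f(s)=|s|^p$, one might therefore expect
that leaving the steady state $(w,u)=(-R,R)$ takes a time of about
$\exp(LR^p)$. For $p\geq1$ the correct power of $R$ turns out to be $p/(p+1)$.
The reason is that the control acts on $u$ at a distance. It can create a zero
of $u$, near which the drift is weak, and carry this zero from one endpoint to
the other.

\subsection{The minimal time and the main theorems}

Solutions are weak solutions in the sense of \cite[Definition 1.1]{Bapu}. Thus
$w$ and $u$ are bounded, $w$ belongs to
$L^2(0,T;H^1)\cap H^1(0,T;(H^1)^*)$, and the equations hold in variational
form. A control is any element of $L^\infty(0,T)$, with no restriction on its
norm.

\begin{definition}
The minimal time $T_*(R)$ is the infimum of all $T>0$ such that every $w_0$
with $\|w_0\|_{L^\infty}\leq R$ can be driven to zero at time $T$.
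\end{definition}

\begin{definition}
A gauge of order $p\in[1,\infty)$ is a function $F(s)=as^p$ with $a>0$. A gauge
of order $\infty$ is a continuous increasing function
$F:[0,\infty)\to(0,\infty)$ such that $F(\theta s)/F(s)\to\infty$ as
$s\to\infty$, for every $\theta>1$. Given a gauge and $R>0$, we define
$r=r(R)>0$ by
$$
rF(rR)=1.
$$
\end{definition}

For $p<\infty$ and $c\geq0$, let $\lambda_p(c)$ be the lowest eigenvalue of
\begin{equation}\label{schrodinger}
-\frac{d^2}{dy^2}+\frac14\big(c+|y|^p\big)^2+\frac p2|y|^{p-1}\sgn y
\qquad\text{in }L^2(\mathbb R).
\end{equation}
Put $q=p/(p+1)$, with $q=1$ if $p=\infty$, and define
$$
\gamma_p=\inf_{c>0}\frac{\lambda_p(c)}{c}\quad(p<\infty),\qquad
\gamma_\infty=\min_{\pi<\theta<2\pi}\frac{\theta}{4|\sin\theta|}=1.1508\ldots,
\qquad
\Gamma_p=\gamma_p\int_0^L(\tanh x)^q\,dx.
$$
These constants are positive, as we check in Section~\ref{sec:model}.

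\begin{theorem}\label{thm:main}
Let $F$ be a gauge of order $p\in[1,\infty]$.
\begin{enumerate}
\item[\rm(i)] Suppose that $\liminf_{|s|\to\infty}f(s)/F(|s|)\geq1$, and let
$\Gamma<\Gamma_p$. For all large $R$, no control drives the constant datum
$w_0=-R$ to zero at a time $T\leq\exp(\Gamma/r(R))$.
\item[\rm(ii)] Suppose that $f\geq0$ outside a bounded interval and that
$\limsup_{|s|\to\infty}f(s)/F(|s|)\leq1$, and let $\Gamma>\Gamma_p$. Then
$T_*(R)\leq\exp(\Gamma/r(R))$ for all large $R$.
\end{enumerate}
In particular, if $f(s)\sim F(|s|)$ as $|s|\to\infty$, then
$\log T_*(R)\sim\Gamma_p/r(R)$ as $R\to\infty$.
\end{theorem}

For example,
\begin{align*}
\log T_*(R)&\sim\Gamma_p\,a^{1/(p+1)}R^{p/(p+1)}
&&\text{if }f(s)\sim a|s|^p,\quad a>0,\quad 1\leq p<\infty,\\
\log T_*(R)&\sim\gamma_\infty\log(\cosh L)\,\frac{R}{\log R}
&&\text{if }f(s)=\cosh s.
\end{align*}
The first line covers every nonconstant polynomial that is bounded below. It
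says that the largest ball of null controllable data has radius asymptotic to
$a^{-1/p}(\Gamma_p^{-1}\log T)^{1+1/p}$ as $T\to\infty$.

The second theorem gives the best replacement for \eqref{bapu} at large times
when the growth of $f$ is unrestricted.

\begin{theorem}\label{thm:log}
\begin{enumerate}
\item[\rm(i)] Suppose that $f\geq0$ outside a bounded interval, and let $A>0$.
There is $T_0=T_0(A,L,f)$ such that, for $T\geq T_0$, every $w_0$ with
$\|w_0\|_{L^\infty}\leq A\log T$ can be driven to zero at time $T$.
\item[\rm(ii)] Suppose that $H(T)/\log T\to\infty$ as $T\to\infty$. There is a
smooth, even, positive $f$ such that, for all large $T$, the constant datum
$-H(T)$ cannot be driven to zero at time $T$.
\end{enumerate}
\end{theorem}

\subsection{Related work}

The closest work is \cite{Bapu}. We use its local theorem for the last stage of
the control, and its uniqueness and compactness arguments. Earlier results for
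parabolic--elliptic systems with distributed controls include
\cite{FCLM,GuoZhang}. For $f(s)=s$, system \eqref{system} is a Neumann version
of the Burgers-$\alpha$ model. Araruna, Fern\'andez-Cara and Souza \cite{AFS}
proved local null controllability of the Dirichlet version, and null
controllability in large time when $\|w_0\|_{L^\infty}<\pi/L$. Global results
with additional controls are given in \cite{ArFS}.

For the viscous Burgers equation, obstructions that no control can overcome go
back to D\'iaz \cite{Diaz}. Fern\'andez-Cara and Guerrero \cite{FCG} found the
order of the minimal time for small data. Guerrero and Imanuvilov \cite{GI}
showed that small-time global null controllability fails even with two boundary
controls. See \cite[Section 1.3]{Marbach} for an overview. The linear problem
with a strong constant drift was introduced by Coron and Guerrero \cite{CG}, and
its critical times were recently determined by Koike and Laheurte \cite{KL}. In
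that problem the drift is given, whereas here the best control reshapes it. We
do not know of earlier asymptotics for $T_*(R)$.

Several of our tools are classical. Barriers that blow up are a standard source
of estimates independent of the control, as in \cite{Diaz}. Moving slowly along
a family of steady states is the strategy of Coron and Tr\'elat \cite{CT}. We
estimate oscillations by doubling the space variable, a method of Kruzhkov
developed in \cite{AC}. Proposition~\ref{prop:speed} is similar in spirit to the
Pascal principle for moving traps \cite{MOBC,DGRS}, according to which staying
at rest maximizes survival. Its proof combines the log-concavity of Gaussian
measures \cite{Prekopa,Borell} with the known convexity of the flow of a convex
monotone system \cite{RB}.

\subsection{Outline of the proof}

Suppose that $w$ is close to $-R$ away from $x=0$. Then $u$ is close to
$R-m(t)\cosh(L-x)$ there, so the control influences the drift through one
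number $m(t)$. At a zero $\zeta$, the slope of this function is
$R\tanh(L-\zeta)$. On the length scale $r/(\tanh(L-\zeta))^q$, the equation for
$v=w+R$ is approximately
\begin{equation}\label{model}
v_t=v_{yy}+|y-\zeta(t)|^p\,v_y .
\end{equation}
If $\zeta$ moves at speed $c$, a signal travelling with it decays at the rate
$\lambda_p(c)/c$ per unit length. We prove that no other motion does better
than the best constant speed. One passage across the interval can therefore
change $w(t,L)$ by about $\exp(-\Gamma_p/r)$, and by no more.

For the lower bound, we must show that $w$ stays close to $-R$ away from $x=0$
under arbitrary controls. We do this with a barrier and a rescaling argument at
the contact point. For the upper bound, we prescribe the motion of the zero by
switching between two values of the control.

Section~\ref{sec:prelim} contains estimates that use only a lower bound on the
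drift. Section~\ref{sec:model} studies \eqref{model}. The two halves of
Theorem~\ref{thm:main} are proved in Sections~\ref{sec:lower}
and~\ref{sec:upper}, and Theorem~\ref{thm:log} is deduced at the end of the
latter. Section~\ref{sec:comments} lists what remains open.

\section{Preliminary results}\label{sec:prelim}

In all our results $f$ is bounded below, and we fix $K\geq0$ with $f\geq-K$.
The symbols $\|\cdot\|_1$ and $\|\cdot\|_\infty$ denote Lebesgue norms, and
$\osc z=\operatorname{ess\,sup}z-\operatorname{ess\,inf}z$. Constants $C$ never
depend on $R$ or on the control.

\subsection{Gauges and the elliptic equation}

Put $\sigma=rR$, so that $\sigma F(\sigma)=R$ and $r=1/F(\sigma)$. Every gauge
satisfies $F(2s)\geq2F(s)$ for large $s$. Hence there is $s_1$ such that
\begin{equation}\label{gauge}
F(s')\geq\frac{s'}{2s}F(s),\qquad s'\geq s\geq s_1.
\end{equation}
As $R\to\infty$, the number $\sigma$ increases to infinity and $r$ decreases to
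zero. By \eqref{gauge}, $R^{-1}\leq r\leq CR^{-1/2}$ for large $R$. In
particular, $\log R$ and $\log(1/r)$ are $o(1/r)$.

The Neumann Green function of $1-\partial_{xx}$ is
$$
G(x,y)=\frac{\cosh(\min\{x,y\})\cosh(L-\max\{x,y\})}{\sinh L}.
$$
It satisfies $1/\sinh L\leq G\leq\coth L$ and $\int_0^LG(x,y)\,dy=1$. For
$v\in L^2(0,L)$, the function $Z(x)=\int_0^LG(x,y)v(y)\,dy$ solves
$Z_{xx}=Z-v$. Integration from $x=L$ gives
\begin{equation}\label{cauchy}
Z(x)=Z(L)\cosh(L-x)-\int_x^L\sinh(y-x)v(y)\,dy.
\end{equation}
If $v$ is nonnegative and nonincreasing, then
\begin{equation}\label{slope}
0\leq-Z_x\leq Z\tanh(L-x).
\end{equation}
The first inequality is the maximum principle for $Z_x$, which vanishes at both
endpoints. The second follows by differentiating \eqref{cauchy}, since
$\cosh(y-x)\geq\tanh(L-x)\sinh(y-x)$.

\subsection{The linear boundary equation}

Let $B\in L^\infty(Q)$ satisfy $B\geq-K$. For bounded $z_0$ and $g$, consider
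\begin{equation}\label{linear}
z_t=z_{xx}+Bz_x,\qquad z_x(t,0)=g(t),\qquad z_x(t,L)=0,\qquad z(0)=z_0.
\end{equation}

\begin{lemma}\label{lem:linear}
The following estimates hold with $C$ depending only on $K$ and $L$.
\begin{enumerate}
\item[\rm(a)] $\|z(t)\|_\infty\leq\|z_0\|_\infty+C(1+t)\|g\|_\infty$.
\item[\rm(b)] If $g=0$, then $z$ stays between the essential bounds of $z_0$,
and $\osc z(t)\leq Ce^{-t/C}\osc z_0$.
\item[\rm(c)] If $z_0=0$ and $g\leq0$, then $z\geq0$ and $z_x\leq0$. Moreover,
with $z$ and $g$ extended by zero to $t<0$,
\begin{align}
\|z(t)\|_\infty&\leq C\tau^{-1/2}\|z(t-\tau)\|_1
+C\tau^{1/2}\|g\|_{L^\infty(t-\tau,t)},\qquad0<\tau\leq1,\label{smoothing}\\
\int_x^Lz(t,y)\,dy&\leq Ce^{-x^2/(4t)}\sup_{s\leq t}\|z(s)\|_1.\label{tail}
\end{align}
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), (b) and the signs in (c), approximation reduces the proof to smooth
coefficients and smooth compatible data. To obtain (a), compare $\pm z$ with
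$$
\|z_0\|_\infty+\|g\|_\infty\Big((K+1/L)t+\frac{(L-x)^2}{2L}\Big).
$$

The first part of (b) is the maximum principle. On the triangle
$0\leq x\leq y\leq L$, the functions $\Psi=\pm(z(t,x)-z(t,y))$ solve
$$
\Psi_t=\Psi_{xx}+\Psi_{yy}+B(t,x)\Psi_x+B(t,y)\Psi_y.
$$
They vanish on the diagonal and have zero normal derivative on the other sides.
The function $\omega(x)=2e^{(K+1)L}-e^{(K+1)x}$ satisfies $\omega\geq1$,
$\omega'<0$ and $\omega''+B\omega'\leq\omega''-K\omega'\leq-\omega/C$. Thus
$\Psi\leq e^{-t/C}\omega(x)\osc z_0$.

In (c), the signs follow from the maximum principle for $z$ and for $z_x$. They
imply $z_t\leq z_{xx}-Kz_x$. The Neumann heat kernel of
$\partial_{xx}-K\partial_x$ is at most $Ct^{-1/2}$ for $t\leq1$, so comparison
and Duhamel's formula give \eqref{smoothing}. The function
$P(t,x)=\int_x^Lz(t,y)\,dy$ also satisfies $P_t\leq P_{xx}-KP_x$, and it
vanishes for $t=0$ and for $x=L$. For each $k>0$, comparison gives
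$$
P(t,x)\leq e^{-kx+(k^2+Kk)t}\sup_{s\leq t}P(s,0).
$$
The choice $k=x/(2t)$ proves \eqref{tail}.
\end{proof}

\subsection{The nonlinear system}

\begin{prop}\label{prop:wp}
For bounded $w_0$ and $g$, system \eqref{system} has a unique weak solution.
The drift $f(u)$ is H\"older continuous on $\overline Q$ and Lipschitz in $x$,
and $w\in C^{1,2}((0,T]\times(0,L])$. On bounded subsets of $L^\infty(0,T)$,
the map $g\mapsto w(T)$ is continuous for the $L^2$ norms.
\end{prop}

\begin{proof}
Given a bounded $\xi$, solve \eqref{linear} with $z_0=w_0$ and
$B=f(-\int G\xi)$. By Lemma~\ref{lem:linear}(a), the map $\xi\mapsto z$
preserves the set $\{|\xi|\leq\|w_0\|_\infty+C(1+T)\|g\|_\infty\}$. It is
continuous and compact in $L^2(Q)$ on this set, by the energy estimate and the
limit argument of \cite[Section 4.3]{Bapu}. Schauder's theorem gives a
solution. For two solutions with the same initial datum, the calculation in
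\cite[Proposition 4.1]{Bapu} and the trace inequality give
$$
\frac d{dt}\|w_1-w_2\|_{L^2}^2
\leq C'\big(1+\|(w_2)_x\|_{L^2}\big)\|w_1-w_2\|_{L^2}^2+C'|g_1-g_2|^2,
$$
where $C'$ depends on their $L^\infty$ bounds. This proves uniqueness and
continuity. Finally, $u\in H^1(0,T;H^1)$ and $u_x$ is bounded. This gives the
regularity of $f(u)$, and local parabolic estimates \cite{LSU} give that of $w$.
\end{proof}

We use the result of \cite{Bapu} in the following form.

\begin{theorem}[Bapu]\label{thm:bapu}
For every $A>0$ there is $\varepsilon_A>0$ with the following property. If
$\mu\in[-A,A]$ and $\|w_0-\mu\|_\infty\leq\varepsilon_A$, then a control drives
$w_0$ to the constant $\mu$ at time $1$.
\end{theorem}

This is \cite[Theorem 1.1]{Bapu} for the function $f(\cdot-\mu)$, as in
\cite[Section 5.4]{Bapu}. The radius is uniform in $\mu$ because the constant
$c_1$ in \cite[Sections 4.1 and 4.4]{Bapu} depends only on $L$ and on the
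maximum of $|f(\cdot-\mu)|$ on $[-1,1]$.

\begin{corollary}\label{cor:finite}
$T_*(A)<\infty$ for every $A>0$.
\end{corollary}

\begin{proof}
Take $g=0$ until $\osc w\leq\varepsilon_A$. By Lemma~\ref{lem:linear}(b), this
takes a bounded time. Then use Theorem~\ref{thm:bapu} to reach a constant, and
to move from it to zero in steps of size at most $\varepsilon_A$.
\end{proof}

\section{The linear equation with a moving drift}\label{sec:model}

\subsection{Travelling subsolutions and supersolutions}

Let $b(y)=|y|^p$ if $p<\infty$, and $b=0$ if $p=\infty$. The function
$e^{-\lambda t}\phi(y-ct)$ solves $v_t=v_{yy}+b(y-ct)v_y$ exactly when
\begin{equation}\label{profile}
\phi''+(b+c)\phi'+\lambda\phi=0.
\end{equation}

Let $p<\infty$ and $c\geq0$, and put $\mu(y)=\exp\int_0^y(b+c)$. The potential
in \eqref{schrodinger} tends to infinity at both ends, so there is a positive
ground state $\chi$. The function $\phi=\mu^{-1/2}\chi$ solves \eqref{profile}
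with $\lambda=\lambda_p(c)$, and $\int\mu\phi'^2=\lambda\int\mu\phi^2<\infty$.
Since $\int\mu=\infty$, the function $\phi$ is not constant, and hence
$\lambda>0$. It follows that $\mu\phi'$ is strictly decreasing. Its limit at
$-\infty$ is zero because $\int(\mu\phi')^2/\mu<\infty$. Thus $\phi'<0$.
Comparison of potentials gives $\lambda_p(c)\geq\lambda_p(0)+c^2/4$, and
therefore $\gamma_p\geq\lambda_p(0)^{1/2}>0$.

For $p=\infty$ and $c\geq0$, let $\lambda_\infty(c)$ be the first eigenvalue of
\eqref{profile} on $(-1,1)$ with $\phi'(-1)=\phi(1)=0$. If
$\theta\in[\pi,2\pi)$ solves $c=-(\theta/2)\cot(\theta/2)$, then
$$
\phi(y)=e^{-cy/2}\sin\frac{\theta(1-y)}4,\qquad
\lambda_\infty(c)=\frac{c^2}4+\frac{\theta^2}{16}.
$$
Again $\phi>0$ and $\phi'<0$ in the open interval. For $c>0$ we have
$\lambda_\infty(c)/c=\theta/(4|\sin\theta|)$. Thus
$\gamma_p=\inf_{c>0}\lambda_p(c)/c$ also for $p=\infty$.

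The first lemma will be used to construct the control.

\begin{lemma}\label{lem:sub}
Let $0<\eta<1$. There are $c>0$, a number $n\geq1/2$ with $n<1$ if $p=\infty$,
and a nonincreasing $\psi\in C^1(\mathbb R)$ with the following properties. The
derivative $\psi'$ is absolutely continuous, $\psi=1$ on $(-\infty,-n]$, and
$\psi=0$ on $[n,\infty)$. On $(-n,n)$ we have $\psi>0$ and, for every
$d\in\mathbb R$,
\begin{equation}\label{sub}
\psi''+(b+c+d)\psi'\geq-(1+\eta)\big((\gamma_p+\eta)c+d^2/\eta\big)\psi.
\end{equation}
\end{lemma}

\begin{proof}
Choose $c$ with $\lambda_p(c)<(\gamma_p+\eta)c$. Let $\lambda$ be the first
eigenvalue of \eqref{profile} on $(-n,n)$ with $\phi'(-n)=\phi(n)=0$. If
$p<\infty$, it is at most the first Dirichlet eigenvalue, which tends to
$\lambda_p(c)$ as $n\to\infty$. If $p=\infty$, it tends to $\lambda_\infty(c)$
as $n\uparrow1$. We may thus fix $n$ with $\lambda\leq(\gamma_p+\eta)c$. The
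eigenfunction with $\phi(-n)=1$ is decreasing. Put $\psi=\phi^{1+\eta}$ and
extend it by constants. With $\nu=-\phi'/\phi$, the left side of \eqref{sub}
equals $(1+\eta)(\eta\nu^2-d\nu-\lambda)\psi$. Minimizing over $\nu$ gives the
inequality.
\end{proof}

For the lower bound we need globally Lipschitz drifts. For $0<\eta<1$, set
$$
\beta_\eta(y)=
\begin{cases}
\min_{z\in\mathbb R}\big((1-\eta)|z|^p+|y-z|/\eta\big)-\eta,&p<\infty,\\
(|y|-1-\eta)_+/\eta-\eta,&p=\infty.
\end{cases}
$$
These functions are even, convex, Lipschitz and at least $-\eta$. If
$p<\infty$, they converge to $b$ locally uniformly as $\eta\to0$.

\begin{lemma}\label{lem:super}
Let $0<\gamma<\gamma_p$. There is $\eta\in(0,1)$ such that, for every $c>0$,
the inequality
\begin{equation}\label{super}
\phi''+(\beta_\eta+c)\phi'+\gamma c\phi\leq0\qquad\text{a.e.\ in }\mathbb R
\end{equation}
has a positive nonincreasing solution that is $C^1$ and piecewise $C^2$.
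\end{lemma}

\begin{proof}
We write $\phi=\exp(-\int_0^y\nu)$ and seek a continuous, piecewise $C^1$
function $\nu>0$ with
\begin{equation}\label{riccati}
\nu'\geq\nu^2-(\beta_\eta+c)\nu+\gamma c.
\end{equation}
If $c\geq4\gamma+2$, the constant $\nu=2\gamma$ works for every $\eta$. By
compactness, it remains to find, for each $c_0\in[0,4\gamma+2]$, one function
$\nu$ that works for all $c$ near $c_0$ and all small $\eta$. Fix
$\theta\in(\gamma/\gamma_p,1)$.

Suppose that $p<\infty$. Let $\phi_0$ be the positive eigenfunction for the
speed $c_0$, and put $\nu=-\theta\phi_0'/\phi_0$. With
$2d=\theta\lambda_p(c_0)-\gamma c_0>0$, equation \eqref{profile} gives
$$
\mathcal Q:=\nu^2-(b+c_0)\nu+\gamma c_0=\nu'-(\theta^{-1}-1)\nu^2-2d.
$$
The inequality $\nu'\geq(\theta^{-1}-1)\nu^2+d$ cannot hold on a half-line,
because it forces blow-up in both directions. Hence there are $y_-<0<y_+$ with
$\mathcal Q(y_\pm)\leq-d$. Outside $[y_-,y_+]$, replace $\nu$ by its value at
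the nearest endpoint. For $c$ near $c_0$ and small $\eta$, inequality
\eqref{riccati} holds on $[y_-,y_+]$ since $\mathcal Q\leq\nu'-2d$. It holds
outside since $\mathcal Q(y_\pm)\leq-d$ and $\beta_\eta$ increases with $|y|$.

Suppose that $p=\infty$. Let $\phi_0$ be the eigenfunction for the speed
$c_0/\theta$, and put $\nu(y)=-\theta(\phi_0'/\phi_0)(\theta y)$ for
$|y|<1/\theta$. Then $\nu>0$ and
$$
\nu'=\nu^2-c_0\nu+\theta^2\lambda_\infty(c_0/\theta),\qquad
\theta^2\lambda_\infty(c_0/\theta)>\gamma c_0.
$$
Fix $y_1\in(1,1/\theta)$ and continue $\nu$ by constants outside $[-y_1,y_1]$.
For $c$ near $c_0$ and small $\eta$, inequality \eqref{riccati} holds inside
this interval since $\beta_\eta\geq-\eta$. It holds outside since
$\beta_\eta\to\infty$ uniformly there.
\end{proof}

\subsection{Constant speed is optimal}

Fix $\gamma$ and $\eta$ as in Lemma~\ref{lem:super}, and write
$\beta=\beta_\eta$. Let $W$ be a standard Brownian motion. We recall the
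log-concavity of Wiener measure \cite{Borell}: if $0<\theta<1$ and Borel subsets
of $C([0,S])$ satisfy $\mathcal A\supset\theta\mathcal A_1+(1-\theta)\mathcal A_2$,
then
\begin{equation}\label{borell}
\mathbb P(W\in\mathcal A)\geq
\mathbb P(W\in\mathcal A_1)^\theta\,\mathbb P(W\in\mathcal A_2)^{1-\theta}.
\end{equation}

\begin{prop}\label{prop:speed}
Let $\zeta:[0,\infty)\to\mathbb R$ be continuous and deterministic, and let
$$
dY_s=\beta(Y_s-\zeta(s))\,ds+\sqrt2\,dW_s,\qquad Y_0=0.
$$
Then $\mathbb P(Y_\tau\leq-d)\leq e^{-\gamma d}$ for all $\tau\geq0$ and
$d\in\mathbb R$.
\end{prop}

\begin{proof}
Only the case $\tau,d>0$ needs a proof. Put $c=d/\tau$ and
$P=\mathbb P(Y_\tau\leq-d)$. For a bounded measurable function $\xi$, let
$X^{\xi,x}$ be the pathwise solution of
\begin{equation}\label{flow}
X_s=x+\int_0^s\big(\beta(X_{s'}-\xi(s'))+c\big)\,ds'+\sqrt2\,W_s.
\end{equation}
It increases with $x$ and depends continuously on $(\xi,W)$ in the uniform
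norms.

\smallskip\noindent\emph{Periodic repetition.}
Let $\xi_0$ be the $\tau$-periodic function equal to $\zeta(s)+cs$ on
$[0,\tau)$. Then $X^{\xi_0,0}_s=Y_s+cs$ for $s\leq\tau$. Hence a solution for
$\xi_0$ that is nonpositive at the start of a period is nonpositive at its end
with conditional probability at least $P$.

Choose $A$ so large that
$$
\mathbb P(X_s^{\xi,-A}\leq0)\geq\tfrac12,\qquad
\mathbb P(X_s^{\xi,0}\leq A)\geq\tfrac12
\qquad\text{if }s\leq\tau,\quad\|\xi\|_\infty\leq\|\xi_0\|_\infty.
$$
This is possible because Gronwall's inequality bounds $X_s^{\xi,0}$ in terms of
$\max_{[0,\tau]}|W|$, and also gives
$X_s^{\xi,0}-X_s^{\xi,-A}\geq Ae^{-\tau\operatorname{Lip}\beta}$. For an
integer $j\geq1$, define
$$
\Pi(\xi)=\mathbb P\big(X_{j\tau}^{\xi,-A}\leq A\big).
$$
Let $0\leq h\leq\tau$. Split $[0,j\tau]$ into an interval of length $\tau-h$,
then $j-1$ periods, and then an interval of length $h$. The Markov property
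gives
\begin{equation}\label{shifts}
\Pi\big(\xi_0(\cdot+h)\big)\geq\tfrac14P^{j-1}.
\end{equation}

\smallskip\noindent\emph{Averaging the shifts.}
Since $\beta$ is convex, a convex combination of two solutions of \eqref{flow}
is a supersolution for the same combination of their data $(\xi,W)$. After
subtracting the noise, comparison for scalar differential equations shows that
$X_{j\tau}^{\xi,-A}$ is a convex function of $(\xi,W)$. By \eqref{borell}, the
function $\Pi$ is therefore log-concave. Thus the lower bound in \eqref{shifts}
also holds for the averages
$$
\frac1N\sum_{i=1}^N\xi_0(\cdot+i\tau/N).
$$
These Riemann sums converge uniformly to the mean value $\bar\xi$ of $\xi_0$.
The function $\Pi$ is upper semicontinuous by Fatou's lemma, so
$\Pi(\bar\xi)\geq P^{j-1}/4$.

\smallskip\noindent\emph{The constant path.}
Take $\phi$ from Lemma~\ref{lem:super}. By \eqref{super} and It\^o's formula,
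$e^{\gamma cs}\phi(X_s^{\bar\xi,-A}-\bar\xi)$ is a positive supermartingale.
Since $\phi$ is nonincreasing,
$$
\tfrac14P^{j-1}\leq\Pi(\bar\xi)
\leq e^{-\gamma dj}\,\frac{\phi(-A-\bar\xi)}{\phi(A-\bar\xi)}.
$$
Take $j$th roots and let $j\to\infty$.
\end{proof}

\begin{corollary}\label{cor:hit}
There is $C_0\geq1$ such that, for every continuous deterministic $\zeta$ and
every $\ell>0$, the solution of
$$
d\widetilde Y_s=\big(\beta(\widetilde Y_s-\zeta(s))+\eta/2\big)\,ds
+\sqrt2\,dW_s,\qquad\widetilde Y_0=0,
$$
ever reaches $-\ell$ with probability at most $C_0e^{-\gamma\ell}$.
\end{corollary}

\begin{proof}
Proposition~\ref{prop:speed} applies to $Y_s=\widetilde Y_s-\eta s/2$, with the
path $\zeta(s)-\eta s/2$. For $j\leq s\leq j+1$, the bound $\beta\geq-1$ gives
$$
\widetilde Y_s\geq Y_j+\eta j/2-\Delta_j,\qquad
\Delta_j=1+\sqrt2\max_{j\leq s'\leq j+1}|W_{s'}-W_j|.
$$
Since $\Delta_j$ is independent of $Y_j$, the probability of reaching $-\ell$
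during $[j,j+1]$ is at most
$e^{-\gamma\ell-\gamma\eta j/2}\,\mathbb Ee^{\gamma\Delta_0}$. Sum over
$j\geq0$.
\end{proof}

\section{Proof of the lower bound}\label{sec:lower}

In this section $f$ satisfies the hypothesis of Theorem~\ref{thm:main}(i). By
\eqref{gauge}, after increasing $K$,
\begin{equation}\label{coercive}
f(s)\geq|s|/C-K,\qquad s\in\mathbb R.
\end{equation}
Consider a solution with $w_0=-R$ and any control. Put $v=w+R$ and $B=f(u)$. We
extend the solution to negative times by $(w,u,g)=(-R,R,0)$. Let $t_*$ be a
time such that
$$
|v(t,L)|\leq1\qquad\text{for }0\leq t\leq t_*.
$$

\subsection{An interior bound independent of the control}

\begin{prop}\label{prop:interior}
For each $\delta\in(0,L/2)$ there is $R_0=R_0(\delta,L,f)$ such that, if
$R\geq R_0$, then $|v|\leq3$ on $[0,t_*]\times[\delta,L]$.
\end{prop}

\begin{proof}
Suppose that the bound fails along a sequence of solutions with $R\to\infty$.
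All limits below refer to this sequence.

\smallskip\noindent\emph{The barrier.}
Define a continuous function $h$ by $h(3)=h_0$ and
$$
h'(N)=
\begin{cases}
-(K+1),&N<3\ \text{ or }\ R/2<N<2R,\\
(R+N)^{1/5},&3<N<R/2\ \text{ or }\ N>2R.
\end{cases}
$$
Here $h_0=h_0(K,L)>0$ is so small that $\int_2^3dN/h(N)>L$. For large $R$ and
$N\geq3$,
$$
h_0+(N-3)(R+N)^{1/5}/C\leq h(N)\leq C(R+N)^{6/5}.
$$
Hence $\int_3^\infty dN/h(N)\leq CR^{-1/5}\log R\to0$. Define $\Phi$ on
$(\delta/2,L]$ by
$$
\int_{\Phi(x)}^\infty\frac{dN}{h(N)}=x-\frac\delta2.
$$
Then $\Phi'=-h(\Phi)$, the function $\Phi$ blows up at $\delta/2$, and
$2<\Phi<3$ on $[\delta,L]$.

Since $v$ is bounded and starts from zero, there are a first time
$t_0\in(0,t_*]$ and a point $x_0$ with $|v(t_0,x_0)|=\Phi(x_0)=:N$. We have
$x_0<L$ by the choice of $t_*$. Let $\epsilon$ be the sign of $v(t_0,x_0)$. If
$N<3$ or $R/2<N<2R$, then at the contact point
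$$
0\leq\epsilon v_t\leq\Phi''+B\Phi'=h(N)\big(h'(N)-B\big)<0,
$$
which is impossible. Therefore $x_0<\delta$ and, with $A=R+N$,
\begin{equation}\label{large}
|w(t_0,x_0)|\geq|N-R|\geq A/3.
\end{equation}

\smallskip\noindent\emph{Rescaling at the contact point.}
Let $\rho=A^{-1/4}$. Wherever $R+\Phi\leq2A$, we have $|\Phi'|\leq CA^{6/5}$
and $|(\log h(\Phi))'|=|h'(\Phi)|\leq CA^{1/5}$. Since $\rho A^{1/5}\to0$,
these bounds hold for $|x-x_0|\leq\rho$. They give
$$
\Phi(x_0+\rho y)=N-\rho h(N)\big(y+o(1)\big)\quad(|y|\leq1),
\qquad\rho h(N)=o(A).
$$
On $D=[-1,0]\times[-1,1]$, use the variables $t=t_0+\rho^2s$ and
$x=x_0+\rho y$, and set
$$
V=\frac{\epsilon v-N}{\rho h(N)},\qquad\widehat B=\rho B,\qquad
\mathcal P=\partial_s-\partial_{yy}-\widehat B\partial_y.
$$
There is a positive $\kappa=o(1)$ such that
$$
\Psi:=\kappa-y-V\geq0,\qquad\widehat B\geq-\kappa\qquad\text{on }D.
$$
Moreover, $\Psi(0,0)=\kappa$ and $\mathcal P\Psi=\widehat B$.

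Let $\chi$ solve $\chi_s-\chi_{yy}=\min\{1,\Psi+|\widehat B|\}$, with zero
values on the parabolic boundary of $D$. The source lies between $0$ and $1$,
so $|\chi_y|\leq C_1$ for an absolute constant $C_1$. Since
$\widehat B+2\kappa\geq|\widehat B|$, we obtain
$$
\mathcal P\chi\leq(1+C_1)\big(\Psi+|\widehat B|\big)
\leq(1+C_1)\,\mathcal P\big(e^{s+1}(\Psi+2\kappa)\big).
$$
The maximum principle gives $\chi(0,0)\leq C\kappa\to0$. Now $\chi(0,0)$ is the
integral of the source against a fixed kernel that is positive inside $D$.
Hence the measure of $\{\Psi+|\widehat B|\geq1\}$ tends to zero. We can thus
choose a time $s$ at which the set
$$
\Sigma=\{y\in[-1,1]:\Psi+|\widehat B|<1\}
$$
has measure $2-o(1)$.

\smallskip\noindent\emph{The elliptic equation.}
At this time, $|w|\leq2A$ for $|y|\leq1$. On $\Sigma$ we have $|V|\leq3$, so
$w=w(t_0,x_0)+o(A)$. By \eqref{large}, a subsequence of $w/A$ converges in
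$L^1(-1,1)$ to a nonzero constant. The function $U=u/(A\rho^2)$ satisfies
$$
U_{yy}-\rho^2U=w/A.
$$
On $\Sigma$ we also have $f(u)\leq1/\rho$. By \eqref{coercive}, this gives
$|U|\leq C/(A\rho^3)\to0$ there. In particular, $U$ is bounded at two points at
distance at least $1$. The equation then bounds $U$ in $W^{2,\infty}(-1,1)$, so
$U\to0$ uniformly. Hence $w/A\to0$ in distributions, which is a contradiction.
\end{proof}

\subsection{Crossing the interval}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
Suppose that $w(T)=0$. Then $v(T,L)=R$, and we let $t_*<T$ be the first time at
which $|v(t,L)|=1$. Fix $\gamma\in(0,\gamma_p)$, and take $\eta$ and $C_0$ from
Section~\ref{sec:model}. Fix also $\delta\in(0,L/2)$ and $\ell\geq1$ with
$\alpha:=C_0e^{-\gamma\ell}\leq1/2$. In this proof, $o(1)$ refers to
$R\to\infty$ and is uniform in the control.

\smallskip\noindent\emph{The drift on one cell.}
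Define points $\delta\leq x_0<\dots<x_n=L-\delta$, with $n$ maximal, by
$$
x_{j-1}=x_j-\ell\rho_j,\qquad\rho_j=r\vartheta_j^{-q},\qquad
\vartheta_j=\tanh(L-x_j).
$$
For large $R$ we have $\rho_{j+1}\leq2\rho_j$. Convergence of Riemann sums gives
\begin{equation}\label{cells}
n\ell r\longrightarrow I_\delta:=\int_\delta^{L-\delta}(\tanh x)^q\,dx.
\end{equation}
By Proposition~\ref{prop:interior} and \eqref{cauchy} with $Z=R-u$,
$$
u(t,x)=R-m(t)\cosh(L-x)+O(1)\qquad\text{on }[0,t_*]\times[\delta,L],
$$
where $m(t)=R-u(t,L)$. We have no bound on $m$. For $1\leq j<n$, define a
continuous function $\zeta_j$ by
$m(t)\cosh(L-x_j)=R(1+\vartheta_j\rho_j\zeta_j(t))$. For $x=x_j+\rho_jy$ in
$[x_{j-1},x_{j+1}]$, Taylor expansion gives
$$
u=\sigma\vartheta_j^{1-q}
\big(y-\zeta_j+O(r)(1+|\zeta_j|)+O(1/\sigma)\big).
$$
Since $|\zeta_j|\leq|y-\zeta_j|+2\ell$, it follows that
$$
|u|\geq\sigma\vartheta_j^{1-q}\big((1-o(1))|y-\zeta_j|-o(1)\big).
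$$
We claim that, for large $R$,
\begin{equation}\label{driftlower}
\rho_jB(t,x)\geq\beta_\eta(y-\zeta_j(t))+\eta/2.
\end{equation}
If $p<\infty$, then $\rho_jF(\sigma\vartheta_j^{1-q})=1$, because $(1-q)p=q$.
The bound $f(s)\geq(1-\eta/2)F(|s|)-C$ therefore gives
$\rho_jB\geq(1-\eta)|y-\zeta_j|^p-\eta/2$, which implies \eqref{driftlower}.
If $p=\infty$ and $|y-\zeta_j|\leq1+\eta$, it suffices to use $B\geq-K$. In the
remaining case $|u|/\sigma\geq\theta:=1+\eta/2$ and
$|u|/\sigma\geq|y-\zeta_j|/2$. Then \eqref{gauge} gives
$$
\rho_jB\geq\frac{F(|u|)}{2F(\sigma)}
\geq\frac{|y-\zeta_j|}{8\theta}\,\frac{F(\theta\sigma)}{F(\sigma)},
$$
and the last quotient tends to infinity. This proves \eqref{driftlower}.

\smallskip\noindent\emph{Decay from cell to cell.}
For $t\leq t_*$, put $M_j(t)=\max_{0\leq t'\leq t}|v(t',x_j)|$. The maximum
principle gives $|v|\leq M_j(t)$ on $[0,t]\times[x_j,L]$. In particular,
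$M_j\geq M_{j+1}$.

Let $t'\leq t$ and $1\leq j<n$. Consider
$$
dX_s=B(t'-s,X_s)\,ds+\sqrt2\,dW_s,\qquad X_0=x_j,
$$
stopped when it reaches $x_{j-1}$ or $x_{j+1}$, or when $s=t'$. Then
$v(t'-s,X_s)$ is a bounded martingale. By \eqref{driftlower} and pathwise
comparison, $(X_{\rho_j^2s}-x_j)/\rho_j$ stays above a process of the form in
Corollary~\ref{cor:hit} until it is stopped. The path for that process is
$s\mapsto\zeta_j((t'-\rho_j^2s)_+)$, which is deterministic. Thus $X$ stops at
$x_{j-1}$ with probability at most $\alpha$. Since $v(0,\cdot)=0$, we obtain
$$
M_j\leq\alpha M_{j-1}+(1-\alpha)M_{j+1}.
$$
This implies $M_j-M_{j+1}\leq2\alpha(M_{j-1}-M_j)$. As $M_0\leq3$,
\begin{equation}\label{gap}
M_{n-1}(t)-M_n(t)\leq\varepsilon_R:=3(2\alpha)^{n-1},\qquad0\leq t\leq t_*.
\end{equation}

\smallskip\noindent\emph{Growth in time.}
With $k=2/r$, the function
$$
\Theta(s,x)=e^{(k^2+Kk)s}\,\frac{\cosh(k(L-x))}{\cosh(k(L-x_{n-1}))}
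$$
is a supersolution for every drift $B\geq-K$. It satisfies $\Theta_x(s,L)=0$
and $\Theta(s,x_{n-1})\geq1$ for $s\geq0$. If $0\leq s\leq r^2/10$ and $R$ is
large, then $\Theta(s,x_n)\leq2e^{-3/2}<1/2$, because $x_n-x_{n-1}\geq r$.

Let $\tau\leq r^2/10$ and $0\leq t\leq t+\tau\leq t_*$. On
$[t,t+\tau]\times[x_{n-1},L]$, compare $\pm v$ with
$$
M_{n-1}(t)+\big(M_{n-1}(t+\tau)-M_{n-1}(t)\big)\Theta(\cdot-t,\cdot).
$$
This gives $2M_n(t+\tau)\leq M_{n-1}(t)+M_{n-1}(t+\tau)$. By \eqref{gap},
$$
M_n(t+\tau)-M_n(t)\leq2\varepsilon_R.
$$
Since $M_n(0)=0$ and $M_n(t_*)\geq1$, we conclude that
$1\leq2\varepsilon_R(1+10t_*/r^2)$. Together with \eqref{cells}, this yields
$$
r\log T\geq\Big(\gamma-\frac{\log(2C_0)}\ell\Big)I_\delta-o(1).
$$
The constant $C_0$ does not depend on $\ell$. Choosing $\gamma$ close to
$\gamma_p$, then $\ell$ large and $\delta$ small, makes the right side exceed
$\Gamma$ for all large $R$.
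\end{proof}

\section{Proof of the upper bound}\label{sec:upper}

We now assume the hypotheses of Theorem~\ref{thm:main}(ii) and fix
$\Gamma>\Gamma_p$. Given a solution of \eqref{system}, we put $B=f(u)$ and write
$$
w=\bar w+v.
$$
Here $\bar w$ solves \eqref{linear} with datum $w_0$ and zero control, and $v$
solves \eqref{linear} with zero datum and control $g$.

\subsection{A single passage}

\begin{prop}\label{prop:sweep}
There is $R_0\geq2$ with the following property. If $R\geq R_0$ and
$\|w_0+R\|_\infty\leq1$, there are $t_1\leq1$ and a negative piecewise constant
control on $(0,t_1)$ such that
$$
\|v(t)\|_1\leq CR\quad(0\leq t\leq t_1),\qquad
v(t_1,\cdot)\geq\exp(-\Gamma/r(R))\quad\text{on }(0,L).
$$
\end{prop}

\begin{proof}
Let $k(x)=\max\{\eta,(\tanh(L-x))^q\}$, where $\eta\in(0,1)$ is so small that
\begin{equation}\label{etachoice}
(1+\eta)(\gamma_p+\eta)\int_0^Lk(x)\,dx<\Gamma.
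\end{equation}
The function $k$ is Lipschitz, and $\eta\leq k\leq1$. Take $c$, $n$ and $\psi$
from Lemma~\ref{lem:sub}. Define the path $\zeta$ by
\begin{equation}\label{path}
\zeta'=\frac{c\,k(\zeta)}r+\frac{\Lambda}{\zeta(L-\zeta)},\qquad
\zeta(0)=\frac r8,
\end{equation}
where $\Lambda=\Lambda(K,L)$ is chosen below. Define $t_0$ and $t_1$ by
$\zeta(t_0)=r/4$ and $\zeta(t_1)=L-r/4$. Then $t_1\leq Cr$ and
$\zeta(t)^2\geq2\Lambda t/L$.

Put $Z(t,x)=\int_0^LG(x,y)v(t,y)\,dy$ and $E(t)=Z(t,\zeta(t))$. Since
$|\bar w+R|\leq1$,
\begin{equation}\label{uZ}
|u-(R-Z)|\leq1.
\end{equation}
The control takes the values $-N$ and $-1$, where $N$ is large. We start with
$g=-N$, switch to $-1$ whenever $E$ reaches $R$, and switch back whenever $E$
falls to $R-1$. By Lemma~\ref{lem:linear}(c), $v$ is nonnegative and
nonincreasing in $x$.

\smallskip\noindent\emph{The switching rule.}
Testing the equation for $v$ with $G(x,\cdot)$ gives, for a.e.\ $t$,
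\begin{equation}\label{Eprime}
E'=-gG(\zeta,0)+E-v(t,\zeta)+\int_0^LG(\zeta,y)Bv_y\,dy+\zeta'Z_x(t,\zeta).
\end{equation}
We estimate this expression as long as $E$ has not exceeded $R+1$. The bounds on
$G$ and \eqref{slope} then give $\|v\|_1\leq CR$ and $|Z_x|\leq Z\leq CR$. In
particular, $|B|\leq C_R$, where $C_R$ may depend on $R$ but not on $N$.
Estimate \eqref{smoothing} with $\tau=1/N$ gives
$\int_0^L|v_y|\,dy\leq\|v\|_\infty\leq C_R\sqrt N$. Hence
\begin{equation}\label{on}
|E'+gG(\zeta,0)|\leq C_R\sqrt N.
\end{equation}
For large $N$, it follows that $E'\geq N/(2\sinh L)$ while $g=-N$.

Suppose next that $g=-1$ and $E\geq R-1$. By \eqref{cauchy},
$Z(t,L)\geq(R-1)/\cosh L$. The average of $v$ over $(x,L)$ is nonincreasing in
$x$. Thus \eqref{tail} at the point $\zeta/2$ gives
$$
\int_x^Lv\,dy\leq CR(L-x)e^{-\Lambda/(8L)},\qquad\zeta/2\leq x\leq L.
$$
Differentiating \eqref{cauchy} and taking $\Lambda$ large, we obtain
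\begin{equation}\label{steep}
-Z_x(t,x)\geq\frac{R(L-x)}{2\cosh L},\qquad\zeta/2\leq x\leq L.
\end{equation}
Since $Z$ is nonincreasing in $x$, this implies
$Z\geq E+R\zeta/C\geq R-1+\sigma/C$ on $[0,\zeta/2]$. By \eqref{uZ} and the
sign assumption on $f$, we have $B\geq0$ on this interval when $R$ is large.
Therefore
$$
\int_0^LG(\zeta,y)Bv_y\,dy\leq K\coth L\;v(t,\zeta/2)\leq CR/\zeta.
$$
Equations \eqref{path}, \eqref{Eprime} and \eqref{steep} now give
$$
E'\leq\frac R\zeta\Big(C-\frac\Lambda{2\cosh L}\Big),\qquad C=C(K,L).
$$
We fix $\Lambda$ so that this is negative.

Thus $E$ increases while $g=-N$ and decreases while $g=-1$. In particular, it
never exceeds $R$. By \eqref{on}, $E'$ is bounded, so there are finitely many
switches. For large $N$ the first one occurs before $t_0$. We have proved that
$\|v(t)\|_1\leq CR$ on $[0,t_1]$, and that
\begin{equation}\label{tracking}
R-1\leq E(t)\leq R,\qquad t_0\leq t\leq t_1.
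\end{equation}

\smallskip\noindent\emph{The drift near the path.}
From now on $t\in[t_0,t_1]$. Put $\rho(t)=r/k(\zeta(t))$ and
$y=(x-\zeta)/\rho$. For $x\in[0,L]$ with $|y|\leq n$, estimates \eqref{slope},
\eqref{uZ} and \eqref{tracking} give
$$
\frac{|u|}\sigma\leq\frac{\tanh(L-\zeta)}{k(\zeta)}\,|y|+o(1),
$$
uniformly as $R\to\infty$. If $p<\infty$, then $rf(\sigma z)\leq|z|^p+o(1)$ on
bounded sets, and $k(\zeta)^{p+1}\geq(\tanh(L-\zeta))^p$. If $p=\infty$, then
$rf(\sigma z)\leq o(1)$ on compact subsets of $(-1,1)$, while $n<1$ and
$k(\zeta)\geq\tanh(L-\zeta)$. In both cases,
\begin{equation}\label{driftupper}
\rho B\leq b(y)+o(1),\qquad|y|\leq n.
\end{equation}

\smallskip\noindent\emph{A travelling subsolution.}
Set
$$
\underline v(t,x)=\kappa(t)\psi(Y),\qquad Y=y+(n+1)(2-4\zeta/r)_+,
$$
where $\kappa$ is positive and decreasing, with
$\kappa(t_0)=r/\|\psi'\|_\infty$. The shift in $Y$ lets the profile enter from
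the left. At $t_0$ we have $Y\geq n$ on $[0,L]$, so $\underline v=0\leq v$. Since
$\rho\geq r$, we also have $g\leq-1\leq\underline v_x\leq0$. These are the
required inequalities at both endpoints.

If $x\in[0,L]$ and $|Y|<n$, then $|y|\leq n$. Indeed, $y\leq Y$, and the shift
is nonzero only if $\zeta<r/2$, in which case $y\geq-1/2$. Moreover,
$$
\rho\zeta'=c+\frac{\Lambda\rho}{\zeta(L-\zeta)}\leq C,\qquad\rho\rho'=O(r),
$$
and $\rho^2$ times the derivative of the shift is bounded. With
\eqref{driftupper}, this gives
$$
\rho B-\rho^2Y_t\leq b(Y)+c+d(t)\qquad\text{where }|Y|<n.
$$
Here $0\leq d\leq C$, and $d=o(1)$ uniformly for
$\sqrt r\leq\zeta\leq L-\sqrt r$. We compute
$$
\rho^2(\underline v_t-\underline v_{xx}-B\underline v_x)
=\rho^2\kappa'\psi-\kappa\big(\psi''+(\rho B-\rho^2Y_t)\psi'\big).
$$
Since $\psi'\leq0$, inequality \eqref{sub} shows that this is nonpositive if
$$
\rho^2\kappa'=-(1+\eta)\big((\gamma_p+\eta)c+d^2/\eta\big)\kappa.
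$$
Where $|Y|>n$ the profile is constant, so the size of $B$ there plays no role.
The weak comparison principle gives $v\geq\underline v$. At time $t_1$ we have
$Y\leq1/4$, and hence $v(t_1,\cdot)\geq\kappa(t_1)\psi(1/4)$.

Finally, $\rho\zeta'\geq c$ gives $\rho^{-2}dt\leq k(\zeta)\,d\zeta/(cr)$. Thus
$$
r\log\frac{\kappa(t_0)}{\kappa(t_1)}
\leq(1+\eta)(\gamma_p+\eta)\int_0^Lk(x)\,dx+o(1).
$$
Since $r\log\kappa(t_0)\to0$ and $\psi(1/4)>0$, the conclusion follows from
\eqref{etachoice}.
\end{proof}

\subsection{Repeated passages}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
Changing the signs of $w$, $u$ and $g$ replaces $f(s)$ by $f(-s)$ and preserves
the hypotheses. Choose $R_0$ so that Proposition~\ref{prop:sweep} holds for both
functions. Let $R\geq R_0$ and put $\varepsilon=\frac14\exp(-\Gamma/r(R))$. Call
a state \emph{flat} if its oscillation is at most $\varepsilon$. By
Lemma~\ref{lem:linear}(b), the zero control makes any state of oscillation at
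most $CR$ flat within a time $S\leq C/r(R)$. Thus every datum of norm at most
$R$ first leads to a flat state with mean in $[-R,R]$.

Consider a flat state with mean $-R'$, where $R_0\leq R'\leq R$. Take the
control of Proposition~\ref{prop:sweep} for $R'$. For $\tau\in[0,t_1]$, apply it
until time $\tau$, and use $g=0$ from then until time $S+2$. Throughout,
$|\bar w+R'|\leq\varepsilon$. By \eqref{smoothing},
$\|v(\tau+1)\|_\infty\leq CR$, so the final state is flat. Its mean $\mu(\tau)$
is continuous in $\tau$ by Proposition~\ref{prop:wp}, and $\mu(0)<0$.

Since $r(R')\geq r(R)$, the full passage gives
$v(t_1,\cdot)\geq4\varepsilon$. This bound persists under the zero control, so
$\mu(t_1)\geq-R'+3\varepsilon$. Hence either $\mu(\tau)=0$ for some $\tau$, or
$|\mu(t_1)|\leq R'-3\varepsilon$. Positive means are treated by symmetry.

After at most $R/\varepsilon$ such steps, the state has norm at most $R_0+1$.
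Therefore
$$
T_*(R)\leq S+\frac R\varepsilon(S+2)+T_*(R_0+1)
\leq\exp\Big(\frac{\Gamma+o(1)}{r(R)}\Big),
$$
where we used Corollary~\ref{cor:finite} and $\log R=o(1/r)$. Since
$\Gamma>\Gamma_p$ was arbitrary, the proof is complete.
\end{proof}

\subsection{The logarithmic radius}

\begin{proof}[Proof of Theorem~\ref{thm:log}]
For (i), the function $F(s)=e^s(1+\max_{[-s,s]}|f|)$ is a gauge of order
$\infty$, and $f(s)\leq F(|s|)$. Since $1/r=R/\sigma=o(R)$,
Theorem~\ref{thm:main}(ii) gives $T_*(A\log T)\leq T^{o(1)}<T$ for large $T$.
Once the state is zero, the zero control keeps it there.

For (ii), choose $1<T_1<T_2<\cdots$, tending to infinity, with
$H(T)\geq j^2\log T$ for $T\geq T_j$. Take a smooth, positive, increasing
function $F_0$ with $F_0(j^2)\geq j\log T_{j+1}$ for every $j$, and put
$f(s)=e^{s^2}F_0(s^2)$. The restriction $F$ of $f$ to $[0,\infty)$ is a gauge of
order $\infty$. Let $T_j\leq T\leq T_{j+1}$. Then $jF(j)\geq j^2\log T$, so
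$\sigma\leq j$ for $R=j^2\log T$. Since $r$ is decreasing,
$$
\frac1{r(H(T))}\geq\frac1{r(j^2\log T)}\geq j\log T.
$$
Theorem~\ref{thm:main}(i) with $\Gamma=\Gamma_\infty/2$ and $R=H(T)$ now gives
the assertion for all large $T$.
\end{proof}

\section{Comments and open questions}\label{sec:comments}

\subsection{Comparison with a frozen drift}

For $B\equiv M>0$, solutions of \eqref{linear} satisfy
$$
\frac d{dt}\int_0^Le^{Mx}z\,dx=-g(t).
$$
Every null control for the datum $-R$ therefore has $L^1$ norm at least
$R(e^{ML}-1)/M$. In the linear problem this is only a cost, and a large enough
control succeeds in any time. In \eqref{system},
Proposition~\ref{prop:interior} shows that a large control cannot compensate
when $f$ satisfies \eqref{coercive}. The restriction in
Theorem~\ref{thm:main}(i) is thus a nonlinear effect, and its size is not the
one suggested by freezing the drift at $M=f(R)$.

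\subsection{Other drift functions}

The exact constant relies on the convexity of $|y|^p$ in
Proposition~\ref{prop:speed}. For $0<p<1$ we do not know whether constant speed
remains optimal. The sign assumption on $f$ provides the lower bound on the
drift in Lemma~\ref{lem:linear}. It also prevents the zero of $u$ from running
ahead of its path in Proposition~\ref{prop:sweep}. We have not decided whether
Theorem~\ref{thm:log}(i) holds for every locally Lipschitz $f$.

\subsection{Short times and the size of the control}

Our theorems concern $T\to\infty$ and do not address the term $1/T$ in
\eqref{bapu}. We have also made no attempt to minimize the amplitude $N$ in
Proposition~\ref{prop:sweep}. It would be interesting to find the least
amplitude for which the asymptotics of Theorem~\ref{thm:main} can still be
attained.

\end{document}
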